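\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Xc}{\mathcal{X}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{Ran}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\piv}{piv}
\DeclareMathOperator{\diag}{diag}

\title{The Masked Matrix Separation Problem:\\ Exact Recovery without Incoherence}
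\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix $L_0+HS_0$ is observed without noise, where the mask $H$ is known, $L_0$ has rank $r$, and $S_0$ has at most $k$ nonzero entries per column and $d$ per row. We separate the two components under conditions that involve only supports and dimensions. Define the density of a subspace as the largest ratio of dimension to support size among its nonzero subspaces. For an arbitrary mask, a randomized polynomial time algorithm succeeds if the preimage under $H$ of the column space of $L_0$ has density below $1/(4k)$ and the row space of $L_0$ has density below $1/(4d)$. When both bounds are attained, the decomposition can fail to be unique. Under a restricted form of the first condition and a stronger form of the second, we also treat wide Vandermonde masks, which include ideal low-pass filters and sampled Gaussian blurs. This extends Prony's method to signals with an unknown low rank background. For instance, suppose any $r$ columns of $L_0$ are independent and no nonzero vector in its column space is a combination of $4kr$ columns of the mask. Then $m\ge 64kr$ samples of each of $n\ge 8dr$ signals suffice to recover all spikes by linear algebra and root finding, with no grid and no minimum separation.
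\end{abstract}

\section{Introduction}

Let $H$ be a known $m\times p$ matrix, called the \emph{mask}. The masked matrix separation problem of Chen and Wang~\cite{CW25} asks for a low rank $m\times n$ matrix $L_0$ and a sparse $p\times n$ matrix $S_0$, given
\begin{equation}\label{equ:model}
M_0=L_0+HS_0.
\end{equation}
They analyze the convex program
\begin{equation}\label{equ:convex}
\min_{S,L}\ \gamma\|S\|_1+\|L\|_*\quad\text{subject to } L+HS=M_0 .
\end{equation}
Their guarantee needs $L_0$ to be incoherent. It also needs a restricted infinity norm property (RINP): after the columns of $H$ are rescaled, $H^TH$ must act almost as the identity on matrices with the support of $S_0$.

The masks that motivate \eqref{equ:model} are blurs, whose neighboring columns can be nearly parallel. Moreover, the model has many symmetries. We may multiply it on the left by an invertible matrix, rescale the columns of $H$, or rescale the columns of $M_0$. None of this changes the rank of $L_0$ or the support of $S_0$, but it does change \eqref{equ:convex}, and it can destroy incoherence. We therefore ask whether efficient separation is possible under conditions that share the symmetries of the model.

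Our conditions use the \emph{density} of a subspace $W$,
\begin{equation}\label{equ:nu}
\nu(W)=\max_{\{0\}\neq W'\subset W}\frac{\dim W'}{|\supp W'|},
\end{equation}
where $W'$ ranges over subspaces and $\supp W'$ is the union of the supports of its vectors. We apply it to
\begin{equation}\label{equ:CR}
C=\{x: Hx\in\ran(L_0)\},\qquad R=\ran(L_0^T).
\end{equation}
The density is at most the squared coherence, and it can be much smaller. The span of a vector with $n$ nonzero entries has density $1/n$, whatever their sizes.

\subsection{Applications}
In the electrodermal activity model of \cite{CW25}, each column of $M_0$ is a slowly varying baseline plus a sparse train of events convolved with a known kernel. The full convolution matrix of a nonzero kernel is injective, however badly conditioned it may be. For such masks, our conditions restrict only the baselines and the number of events per row and column.

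A harder situation arises when the mask loses information. Suppose that each of $n$ frames consists of a few point sources seen through a low-pass filter, on top of a background from an unknown subspace of small dimension. The sources may lie on a fine grid, so that $p\gg m$, or on no grid at all. Line spectral estimation with unknown low rank interference has the same form. Without a background, Prony's method~\cite{P95} recovers $k$ sources from $2k$ exact samples, no matter how close they are. We obtain a counterpart with a background.

\subsection{Related Work and Contributions}
For $H=I$, problem \eqref{equ:model} is robust PCA~\cite{C11, CLMW11}. The deterministic guarantees of \cite{HKZ11, N14} allow a fraction $c/(\mu r)$ of errors in each row and column, where $\mu$ is the incoherence parameter and $c$ is a small constant. For wide $H$, the model was studied before \cite{CW25} by Mardani, Mateos and Giannakis~\cite{MMG13}, under incoherence and restricted isometry assumptions. Chen and Deen~\cite{CD25} precondition the mask and assume RINP for the result. No guarantee for \eqref{equ:convex} can cover arbitrarily close spikes (Example~\ref{exa:fail}). Convex super-resolution with arbitrary signs needs a minimum separation even when $L_0=0$~\cite{CF14}.

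Let $S_0$ have at most $k$ nonzero entries per column and $d$ per row. We prove the following.
\begin{itemize}
\item For any mask, $(S_0,L_0)$ can be recovered in randomized polynomial time if $k\nu(C)<1/4$ and $d\nu(R)<1/4$ (Theorem~\ref{thm:general}). Since $C\supset\ker H$, the first inequality is a null space condition, and it takes the place of RINP. If equality is allowed in both, no algorithm can always succeed (Proposition~\ref{pro:sharp}).
\item For Vandermonde masks, and for finite masks with a lifting of order $K$ (Definition~\ref{def:lift}), the kernel may be arbitrarily large. The first condition is then needed only on supports of size at most $K$, and the second becomes $(d+4nk/K)\nu(R)\le1/4$ (Theorem~\ref{thm:wide}). For Vandermonde masks $K=\lceil m/2\rceil$, and with a root finder no grid is needed.
\end{itemize}
We know of no earlier efficient method that provably recovers unseparated spikes under an unknown low rank background. Our results concern exact data. We prove no stability to noise, and the algorithms are polynomial but not fast.

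Several ingredients are classical. The density is formed from Wei's generalized Hamming weights~\cite{W91}, and it is the quantity in Edmonds' base packing theorem~\cite{E65}. Hardt and Moitra~\cite{HM13} use conditions of this kind for subspace recovery when entire columns are outliers. Liftings are a form of Pellikaan's error-correcting pairs~\cite{Pe92}. We locate spikes by a range test, as in MUSIC~\cite{S86}, applied to a flattening in the spirit of~\cite{LO13}. The main new tool is Proposition~\ref{pro:key}.

\section{Main Results}
\subsection{Notations and Preliminaries}

We work over an infinite field $\F$, such as $\R$ or $\C$. Finite fields are discussed in the Appendix. We write $[n]=\{1,\dots,n\}$, $\ran(A)$ for the column space of $A$, $\|S\|_0$ for the number of nonzero entries of $S$, and $\F^I$ for the vectors supported in a set $I$.

The $j$th columns of $M_0$ and $S_0$ are $y_j$ and $\sigma_j$, and $I_j=\supp(\sigma_j)$. The columns of $H$ are $h_i$. Throughout, $r=\rank(L_0)\geq1$, and $k,d$ are known positive integers such that
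\begin{equation}\label{equ:sparse}
|I_j|\le k\ \text{ for all } j,\quad\text{and each index lies in at most $d$ of the sets } I_j .
\end{equation}

An equivalent form of \eqref{equ:nu}, which also gives $\nu(\{0\})=0$, is
$$\nu(W)=\max_{I\neq\emptyset}\frac{\dim(W\cap\F^I)}{|I|}.$$
We write $\nu_K(W)$ for the same maximum over $1\le|I|\le K$. By \eqref{equ:nu}, repeating every coordinate $q$ times divides $\nu(W)$ by $q$.

A statement holds for \emph{generic} parameters if it holds outside the zero set of a nonzero polynomial. Our algorithms draw auxiliary parameters, and on each instance they are correct for generic values of them. Over $\R$ or $\C$, independent Gaussian parameters therefore succeed with probability one. Running time is counted in field operations; see the Appendix for bit complexity.

\begin{lemma}[Edmonds~\cite{E65}]\label{lem:pack}
Let $v_1,\dots,v_n$ span $V$, and let $W=\{(\phi(v_j))_{j\in[n]}:\phi\in V^*\}$. If $\ell$ is a positive integer and $\nu(W)\le1/\ell$, then the list $v_1,\dots,v_n$ contains $\ell$ disjoint bases of $V$.
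\end{lemma}
\begin{proof}
The base packing theorem gives $\ell$ disjoint bases if and only if $|I|\ge\ell\,(\dim V-\dim\spn\{v_j:j\notin I\})$ for all $I\subset[n]$. The difference in parentheses equals $\dim(W\cap\F^I)$.
\end{proof}

\subsection{Separable Conditions}

We express the row sparsity of $S_0$ through the following notion. It is a dual form of the dimension condition for Brascamp--Lieb inequalities~\cite{BCCT08}.

\begin{definition}
Subspaces $G_1,\dots,G_n\subset\F^q$ are \emph{$t$-spread} if, over every extension of $\F$,
$$\sum_{j=1}^n\dim(G_j\cap Y)\le t\dim Y\quad\text{for all subspaces } Y.$$
\end{definition}

\begin{lemma}\label{lem:spread}
Let the sets $I_j$ satisfy \eqref{equ:sparse}.
\begin{enumerate}
\item[(a)] The spaces $\F^{I_j}$ are $d$-spread.
\item[(b)] Let $K\ge k$, and suppose every set of at most $K$ of the vectors $g_i$ is independent. Then the spaces $G_j=\spn\{g_i:i\in I_j\}$ are $(d+2nk/K)$-spread.
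\end{enumerate}
\end{lemma}
\begin{proof}
The hypotheses survive field extension. Order the indices, and let $\piv(Y)$ be the set of first nonzero positions of the nonzero vectors in $Y$. Then $|\piv(Y)|=\dim Y$. Part (a) follows from $\piv(Y\cap\F^{I_j})\subset\piv(Y)\cap I_j$.

For (b), let $\Gamma x=\sum_ix_ig_i$, $Y_j=\{x\in\F^{I_j}:\Gamma x\in Y\}$ and $P_j=\piv(Y_j)\subset I_j$. Then $|P_j|=\dim(G_j\cap Y)$. Choose $\ell=\lfloor K/k\rfloor$ of the sets $P_j$ one after another, with repetition allowed, each time adding as many new elements as possible. Let $P$ be their union.

The sum of the chosen $Y_j$ has dimension at least $|P|$ and is supported on at most $K$ indices. Hence $\Gamma$ embeds it in $Y$, and $|P|\le\dim Y$. Every $P_j$ was available at each step, so $|P_j\setminus P|\le|P|/\ell$. Thus $\sum_j|P_j|\le(d+n/\ell)|P|$, and $\ell\ge K/(2k)$ finishes the proof.
\end{proof}

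Prony's method looks for a filter that annihilates the spikes. In our setting each column has its own space $Z_j$ of annihilating filters. The next proposition says that these filters, taken together, still see all of the background.

\begin{proposition}\label{pro:key}
Let $s\le t$ be positive integers. Suppose $v_1,\dots,v_n\in V$ contain $4t$ disjoint bases of $V$, and $G_1,\dots,G_n\subset\F^q$ are $t$-spread and have dimension at most $s$. For generic $A\in\F^{2s\times q}$ and $b_1,\dots,b_n\in\F^{2t}$, the matrix $A$ is injective on each $G_j$, and the following hold.
\begin{enumerate}
\item[(a)] With $Z_j=\{x\in\F^{2s}:x^TAg=0\text{ for all }g\in G_j\}$,
$$\sum_{j=1}^n Z_j\otimes v_j\otimes b_j=\F^{2s}\otimes V\otimes\F^{2t}.$$
\item[(b)] If $\rho:V\to\F^{2s\times2t}$ is linear and $\rho(v_j)b_j\in AG_j$ for all $j$, then $\rho=0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Injectivity on $G_j$ is clear. Statements (a) and (b) are equivalent, because $\rho$ corresponds to the functional $x\otimes v\otimes b\mapsto x^T\rho(v)b$. Together with injectivity, they say that the linear map
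\begin{equation}\label{equ:minor}
(\rho,w_1,\dots,w_n)\mapsto\big(\rho(v_j)b_j-Aw_j\big)_{j\in[n]},\qquad w_j\in G_j,
\end{equation}
has a nonzero maximal minor. It is therefore enough to prove (a) when $\F$ is algebraically closed and the entries of $A$ and $b=(b_j)$ are algebraically independent over $\F$. We extend scalars to a large algebraically closed field containing them.

Discard the indices outside the $4t$ bases, so that $n=4t\dim V$. Enlarge each $G_j$ to dimension exactly $s$ by adding a space $G_j'$ of new coordinates used by no other index, and give $A$ new indeterminate columns. This only shrinks $Z_j$. The family stays $t$-spread. Indeed, let $Y'$ be the intersection of $Y$ with the old coordinate space and $Y''$ its projection to the new one. Then
$$\dim\big(Y\cap(G_j\oplus G_j')\big)\le\dim(Y'\cap G_j)+\dim(Y''\cap G_j'),$$
and the sum over $j$ is at most $t\dim Y'+\dim Y''\le t\dim Y$.

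Now $\sum_j\dim Z_j=4st\dim V$ is the dimension of the right side of (a). So we must show that the sum in (a) is direct. Suppose instead that
\begin{equation}\label{equ:dep}
\sum_jx_j\otimes v_j\otimes b_j=0,\qquad x_j\in Z_j,\quad x=(x_j)\ne0 .
\end{equation}

We count parameters. Write $\td(\alpha\mid\beta)$ for the transcendence degree of $\F(\alpha,\beta)$ over $\F(\beta)$, where a subspace is represented by its reduced echelon basis. Transcendence degree is additive in towers. If $\alpha$ lies in a variety defined over $\F(\beta)$, then $\td(\alpha\mid\beta)$ is at most the dimension of that variety. After multiplying $x$ by a new indeterminate, we have $\td(x\mid A,b)\ge1$, and so
\begin{equation}\label{equ:lower}
\td(x,b\mid A)\ge2tn+1 .
\end{equation}
Define
$$Y=\spn\{x_j\otimes v_j: j\in[n]\},\qquad U_j=\{u:u\otimes v_j\in Y\},$$
and put $\eta=\dim Y$, $n_j=\dim U_j$ and $c_j=\dim(U_j\cap Z_j)$.

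\paragraph{The parameters of $Y$.} Order the indices so that $n_1\ge n_2\ge\cdots\ge n_n$. Let $Y_j=\sum_{l\le j}U_l\otimes v_l$ and $\theta_j=\dim Y_j-\dim Y_{j-1}$. Then $Y_0=\{0\}$, $Y_n=Y$ and $\sum_j\theta_j=\eta$.

The space $\{u:u\otimes v_j\in Y_{j-1}\}$ is determined by $Y_{j-1}$ and has codimension $\theta_j$ in $U_j$. Given $Y_{j-1}$, the space $U_j$ thus lies in a Grassmannian of dimension $\theta_j(2s-n_j)$. Hence $\td(Y)\le2s\eta-\sum_j\theta_jn_j$.

The spaces $U_l\otimes v_l$ that belong to one basis of $V$ are independent, so $\sum_{l\le j}n_l\le4t\sum_{l\le j}\theta_l$ for every $j$. As the $n_j$ are nonincreasing, summation by parts gives $\sum_jn_j^2\le4t\sum_j\theta_jn_j$. Therefore
\begin{equation}\label{equ:tdY}
\td(Y)\le2s\eta-\frac1{4t}\sum_jn_j^2 .
\end{equation}

\paragraph{The constraints on $A$.} Let $\delta=\td(A)-\td(A\mid Y)$. We claim that
\begin{equation}\label{equ:delta}
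\delta\ge\frac1t\sum_jc_j(s-n_j+c_j).
\end{equation}
Let $\Eb$ be the algebraic closure of $\F(Y)$. Let $\Xc\subset\Eb^{2s\times q}$ be the irreducible variety with generic point $A$; it has codimension $\delta$. Let $\pi_j$ be the surjective linear map that sends a matrix $A'$ to the bilinear form $(u,g)\mapsto u^TA'g$ on $U_j\times G_j$. It is defined over $\Eb$.

The form $\pi_j(A)$ has left kernel $U_j\cap Z_j$, so it has rank $n_j-c_j$. Hence $\pi_j(A')$ has rank at most $n_j-c_j$ for all $A'\in\Xc$, with equality on a dense open subset. Choose a smooth point of $\Xc$ at which equality holds for every $j$. Let $Q\subset\Eb^{2s}\otimes\Eb^q$ be the annihilator of the tangent space there, so that $\dim Q=\delta$.

The variety of $n_j\times s$ matrices of rank at most $n_j-c_j$ is smooth of codimension $c_j(s-n_j+c_j)$ at matrices of exactly that rank. The map $\pi_j$ sends the tangent space of $\Xc$ into the tangent space of this variety. The functionals that factor through $\pi_j$ form the space $U_j\otimes G_j$. Consequently
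$$c_j(s-n_j+c_j)\le\dim\big(Q\cap(\Eb^{2s}\otimes G_j)\big).$$
View the elements of $Q$ as matrices with $2s$ rows. Let $Q_l\subset\Eb^q$ consist of the $l$th rows of those elements whose first $l-1$ rows vanish. Then $\sum_l\dim Q_l=\delta$, and the right side above is at most $\sum_l\dim(Q_l\cap G_j)$. Summing over $j$ and using that the $G_j$ are $t$-spread proves \eqref{equ:delta}.

\paragraph{Completing the square.} We have $\td(Y\mid A)=\td(Y)-\delta$. By \eqref{equ:tdY} and \eqref{equ:delta},
$$0\le\td(Y\mid A)\le\frac st\Big(2t\eta-\sum_jc_j\Big)-\frac1t\sum_j\Big(c_j-\frac{n_j}2\Big)^2 .$$
In particular $2t\eta-\sum_jc_j\ge0$. Since $s\le t$, we get
$$\td(Y\mid A)\le2t\eta-\sum_jc_j .$$
Next, $x_j\in U_j\cap Z_j$ gives $\td(x\mid Y,A)\le\sum_jc_j$. Finally, \eqref{equ:dep} imposes $\eta$ independent linear equations on each of the $2t$ rows of $[b_1,\dots,b_n]$, so $\td(b\mid x,Y,A)\le2t(n-\eta)$. Adding these three bounds gives $\td(x,b\mid A)\le2tn$, which contradicts \eqref{equ:lower}.
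\end{proof}

We apply the proposition twice, once to the columns and once to the rows.

\begin{theorem}\label{thm:general}
Let $H\in\F^{m\times p}$ be arbitrary. Let $M_0=L_0+HS_0$, where $S_0$ satisfies \eqref{equ:sparse}, and let $C,R$ be as in \eqref{equ:CR}. Suppose
\begin{equation}\label{equ:cond}
k\,\nu(C)<\frac14,\qquad d\,\nu(R)<\frac14 .
\end{equation}
\begin{enumerate}
\item[(a)] Given $M_0,H,k,d$ and generic auxiliary parameters, one can compute $(S_0,L_0)$ with a number of field operations polynomial in $m,n,p$.
\item[(b)] $S_0$ is the unique minimizer of $\|S\|_0$ subject to $\rank(M_0-HS)\le r$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $k\le p$, and \eqref{equ:cond} forces $d<n$.

\paragraph{Making $H$ surjective.} Let $P$ be a projection onto $\ran(H)$. Let $P'$ be a matrix with $m-\rank(H)$ rows and kernel $\ran(H)$. Apply to \eqref{equ:model} the injective map
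$$y\mapsto(Py,P'y,\dots,P'y),$$
with $4k+1$ copies of $P'y$. We obtain an instance with the mask $\diag(H,I)$, in which $S_0$ is padded with zero rows. Take the range of this mask as the ambient space, since it contains all the data. The space $R$ is unchanged.

Let $W\neq\{0\}$ be a subspace of the new $C$, and let $W_0$ consist of its vectors that vanish on the new coordinates. Then $W_0$ lies in the old $C$, and
$$|\supp W|\ge|\supp W_0|+(4k+1)\dim(W/W_0)>4k\dim W .$$
So \eqref{equ:cond} persists, and we may assume that $H$ is surjective.

Compute $N=\ker H$ and vectors $u_j$ with $Hu_j=y_j$. Then $u_j-\sigma_j\in C$. Let $v_j$ be its class in $V=C/N$. The mask identifies $V$ with $\ran(L_0)$ and $v_j$ with the $j$th column of $L_0$. Hence the $v_j$ span $V$, and $\{(\phi(v_j))_j:\phi\in V^*\}=R$. From now on the algorithm uses only $N$ and the $u_j$.

\paragraph{Balancing.} Let $\ell=\max\{p,n\}$. Then $1/\nu(C)\ge4k+1/\ell$ and $1/\nu(R)\ge4d+1/\ell$, because these are fractions with denominators at most $\ell$. Repeat every coordinate of $\F^p$ exactly $4d\ell$ times and every column $4k\ell$ times, and keep the same notation. With $D=4kd\ell+1$, we now have
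\begin{equation}\label{equ:balanced}
\nu(C)\le\frac1{4D},\qquad\nu(R)\le\frac1{4D},
\end{equation}
and the support $\Omega_0$ of $S_0$ has at most $D-1$ positions in each row and column.

\paragraph{The lifted space.} Take generic $a_1,\dots,a_p,b_1,\dots,b_n\in\F^{2D}$. For $u\in\F^p$, a subspace $W\subset\F^p$ and a set of positions $\Omega$, define
$$\Lambda(u)=\sum_iu(i)\,e_ia_i^T,\qquad\widetilde W=\sum_{u\in W}\ran\Lambda(u),$$
$$E(\Omega)=\spn\{e_i\otimes b_j:(i,j)\in\Omega\}.$$
The algorithm computes
$$\Mc=\widetilde N\otimes\F^{2D}+\sum_j\ran\Lambda(u_j)\otimes b_j\ \subset\ \F^p\otimes\F^{2D}.$$
We claim that
\begin{equation}\label{equ:M}
\Mc=\widetilde C\otimes\F^{2D}+E(\Omega_0).
\end{equation}
The inclusion $\subset$ follows from $u_j-\sigma_j\in C$.

For the converse, use Proposition~\ref{pro:key}(a) with $s=t=D$, $G_j=\F^{I_j}$ and $A=[a_1,\dots,a_p]$. Its hypotheses hold by \eqref{equ:balanced} and Lemmas~\ref{lem:pack} and~\ref{lem:spread}(a). The map $x\otimes v\otimes b\mapsto\Lambda(v)x\otimes b$ is well defined from $\F^{2D}\otimes V\otimes\F^{2D}$ onto $(\widetilde C/\widetilde N)\otimes\F^{2D}$. For $x\in Z_j$ we have $\Lambda(\sigma_j)x=0$, so this map sends $x\otimes v_j\otimes b_j$ to the class of $\Lambda(u_j)x\otimes b_j$. It follows that $\widetilde C\otimes\F^{2D}\subset\Mc$, and also that
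\begin{equation}\label{equ:Ctilde}
\widetilde C=\widetilde N+\sum_j\Lambda(u_j)Z_j .
\end{equation}
By subtraction, $\Mc$ contains $\ran\Lambda(\sigma_j)\otimes b_j$. The vectors $a_i$, $i\in I_j$, are independent, so $\ran\Lambda(\sigma_j)=\F^{I_j}$. This proves \eqref{equ:M}.

\paragraph{Independence.} Let $\Omega$ be $\Omega_0$ with at most one position added. We claim that
\begin{equation}\label{equ:indep}
\begin{gathered}
\dim\widetilde C=2D\dim C,\ \text{ and the vectors }e_i\otimes b_j,\ (i,j)\in\Omega,\\
\text{are independent modulo }\widetilde C\otimes\F^{2D}.
\end{gathered}
\end{equation}
Use Proposition~\ref{pro:key}(b) with rows and columns exchanged. The space is $C^*$, with the coordinate functionals $\phi_1,\dots,\phi_p$. These contain $4D$ disjoint bases by \eqref{equ:balanced} and Lemma~\ref{lem:pack}. The subspaces are $\F^{J_i}$ with $J_i=\{j:(i,j)\in\Omega\}$, which have dimension at most $D$ and are $D$-spread. The matrix is $B=[b_1,\dots,b_n]$, and the generic vectors are the $a_i$.

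Every element of $\widetilde C\otimes\F^{2D}$ has the form $\sum_{\alpha,\beta}\Lambda(c_{\beta\alpha})e_\alpha\otimes e_\beta$ with $c_{\beta\alpha}\in C$. Its $i$th component in $\F^{2D}$ is $\rho(\phi_i)a_i$, where $\rho(\phi)=(\phi(c_{\beta\alpha}))_{\beta,\alpha}$. Suppose this element equals $\sum_{(i,j)\in\Omega}\lambda_{ij}\,e_i\otimes b_j$. Then
$$\rho(\phi_i)a_i=\sum_{j\in J_i}\lambda_{ij}b_j\in B\F^{J_i}\quad\text{for all } i.$$
Hence $\rho=0$, which means that all $c_{\beta\alpha}$ vanish. Since $B$ is injective on each $\F^{J_i}$, all $\lambda_{ij}$ vanish too. This proves both parts of \eqref{equ:indep}. Generic parameters serve the finitely many choices of $\Omega$ simultaneously.

\paragraph{Recovery.} By \eqref{equ:M} and \eqref{equ:indep}, the support is given by a range test:
\begin{equation}\label{equ:test}
(i,j)\in\Omega_0\iff e_i\otimes b_j\in\Mc .
\end{equation}
The support determines the spaces $Z_j$, and then \eqref{equ:Ctilde} gives $\widetilde C$. For each $j$, solve the linear system
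\begin{equation}\label{equ:values}
\sigma\in\F^{I_j},\qquad\ran\Lambda(u_j-\sigma)\subset\widetilde C .
\end{equation}
The vector $\sigma_j$ is a solution. The difference $w$ of two solutions has $\ran\Lambda(w)\subset\widetilde C\cap\F^{I_j}$. This intersection is zero by \eqref{equ:indep}, so $w=0$. We have found $S_0$, and $L_0=M_0-HS_0$. This proves (a).

\paragraph{Optimality.} Suppose $\rank(M_0-HS)\le r$ and $\|S\|_0\le\|S_0\|_0$. Pad and repeat $S$ in the same way as $S_0$, and let $C_S=N+\ran([u_1,\dots,u_n]-S)$. Then $\dim C_S\le\dim N+r=\dim C$, and
$$\Mc\subset\widetilde{C_S}\otimes\F^{2D}+E(\supp S).$$
The right side has dimension at most $4D^2\dim C+|\Omega_0|=\dim\Mc$, so the two sides are equal. By \eqref{equ:test}, $\supp S\subset\Omega_0$. Hence $\Lambda(u_j)Z_j\subset\widetilde{C_S}$, and \eqref{equ:Ctilde} gives $\widetilde C\subset\widetilde{C_S}$. These two spaces are equal by dimension. Thus the $j$th column of $S$ solves \eqref{equ:values}, and $S=S_0$.
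\end{proof}

\begin{remark}
The balancing step is needed only for unequal $k,d$ or near the threshold. Suppose $H$ is invertible, $k=d$, and both densities are at most $1/(4k+4)$. Then one can take $D=k+1$ without repetition, and $\Mc$ is the range of the block matrix whose $(i,j)$ block is $(H^{-1}M_0)_{ij}\,b_ja_i^T$.
\end{remark}

\subsection{Wide Masks}

Since $\nu(C)\ge\dim(\ker H)/p$, Theorem~\ref{thm:general} says nothing when $p$ is much larger than $m$. Some structure should be expected in this regime, because even without a background the problem contains the decoding of arbitrary linear codes. We use the structure behind Prony's method.

\begin{definition}\label{def:lift}
A \emph{lifting of order $K$} of $H$ is a linear map $\Phi:\F^m\to\F^{m_1\times m_2}$, with $m_1,m_2\ge K$, such that $\Phi(h_i)=f_ig_i^T$ for all $i$. We require that every set of at most $K$ of the $f_i$ is independent, and likewise for the $g_i$.
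\end{definition}

Having a lifting of order $K$ is unaffected by invertible left multiplication and by rescaling the columns of $H$.

\subsubsection{When $H$ is Vandermonde}
A \emph{Vandermonde mask} has columns $h_z=(1,z,\dots,z^{m-1})^T$ indexed by a known set $\Ic\subset\F$. We allow $\Ic$ to be infinite. In that case all coefficient vectors, including those in $C$, are finitely supported. The Hankel map
$$\Phi(y)=\big(y(\alpha+\beta-1)\big)_{\alpha,\beta\in[K]},\qquad K=\lceil m/2\rceil,$$
is a lifting of order $K$, with $f_z=g_z=(1,z,\dots,z^{K-1})^T$.

\subsubsection{When $H$ is a low-pass filter or a Gaussian blur}
If we observe $m$ consecutive Fourier coefficients of a spike train on the circle, the mask is Vandermonde up to column scaling, with $\Ic$ the unit circle. A uniformly sampled Gaussian blur of width $w$ has entries
$$e^{-(l-\tau)^2/2w^2}=e^{-l^2/2w^2}\,\big(e^{\tau/w^2}\big)^l\,e^{-\tau^2/2w^2},\qquad l=0,\dots,m-1,\quad\tau\in\R .$$
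It is Vandermonde up to row and column scaling, with $\Ic=(0,\infty)$.

\subsubsection{Recovery from a lifting}

\begin{theorem}\label{thm:wide}
Let $H$ be a finite mask with a given lifting of order $K$, or a Vandermonde mask with $K=\lceil m/2\rceil$. Let $M_0=L_0+HS_0$, where $S_0$ satisfies \eqref{equ:sparse}, and suppose
\begin{equation}\label{equ:condwide}
k\,\nu_K(C)<\frac14,\qquad\Big(d+\frac{4nk}K\Big)\nu(R)\le\frac14 .
\end{equation}
Then $(S_0,L_0)$ can be computed from $M_0,H,k,d$ and generic auxiliary parameters. For a finite mask, the number of field operations is polynomial in $m,n,p,m_1,m_2$. For a Vandermonde mask, it is polynomial in $m,n$ if we also count as operations finding the roots of a polynomial of degree less than $K$ and testing membership in $\Ic$.
\end{theorem}
\begin{proof}
We will recover all rows of $S_0$ outside a known set $T$ of fewer than $K$ indices, and then apply Theorem~\ref{thm:general}.

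Repeating every column $K$ times multiplies $n$ and $d$ by $K$ and preserves \eqref{equ:condwide}. We may therefore assume that $t=d+4nk/K$ is an integer with $t\ge2k$. By Lemma~\ref{lem:pack}, the columns $v_j$ of $L_0$ contain $4t$ disjoint bases of $V=\ran(L_0)$. In particular
\begin{equation}\label{equ:kr}
4kr\le\frac{nk}t<\frac K4 .
\end{equation}
By Lemma~\ref{lem:spread}(b), the spaces $G_j=\spn\{g_i:i\in I_j\}$ are $t$-spread.

Take generic $A\in\F^{4k\times m_2}$ and $b_j\in\F^{2t}$. Put $a_i=Ag_i$ and $\Lambda(y)=\Phi(y)A^T$, so that $\Lambda(h_i)=f_ia_i^T$.

Every set of at most $2k$ of the $a_i$ is independent. For a finite mask this is a finite number of generic conditions. For a Vandermonde mask, fix $2k$ distinct nodes in the algebraic closure of $\F$. The matrices $A$ that fail on them form a variety of codimension $2k+1$. The nodes have only $2k$ parameters, so all failing $A$ lie in a proper subvariety. It follows that
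\begin{equation}\label{equ:range}
\ran\Lambda(Hw)=\spn\{f_i:i\in\supp w\}\quad\text{whenever }|\supp w|\le2k .
\end{equation}

\paragraph{A small space containing the background.} Let $W_j=\ran\Lambda(y_j)$, and compute
$$\Mc=\sum_jW_j\otimes b_j,\qquad X_0=\{f\in\F^{m_1}:f\otimes\F^{2t}\subset\Mc\}.$$
Let $\widetilde V=\sum_{v\in V}\ran\Lambda(v)$, which has dimension at most $4kr$. Apply Proposition~\ref{pro:key}(a) with $s=2k$. Since $\Lambda(y_j)x=\Lambda(v_j)x$ for $x\in Z_j$, we get $\widetilde V\otimes\F^{2t}\subset\Mc$, that is, $\widetilde V\subset X_0$.

On the other hand, $\Mc$ lies in the sum of $\widetilde V\otimes\F^{2t}$ and the span of the at most $nk$ vectors $f_i\otimes b_j$ with $i\in I_j$. By \eqref{equ:kr},
$$\xi:=\dim X_0\le\frac{\dim\Mc}{2t}\le4kr+\frac{nk}{2t}<\frac{3K}8 .$$
Since $k<K/16$, we have $2\xi+k<K$.

\paragraph{Short lists of candidates.} For a subspace $X$, let $T(X)=\{i:f_i\in X\}$. If $\dim X<K$, then $|T(X)|\le\dim X$. For a Vandermonde mask, $T(X)$ then consists of the common roots in $\Ic$ of the polynomials whose coefficient vectors annihilate $X$, so it can be computed. If $X\supset\widetilde V$, then \eqref{equ:range} gives
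\begin{equation}\label{equ:XW}
X+W_j=X+\spn\{f_i:i\in I_j\}.
\end{equation}

Start from $X=X_0$. As long as some $j$ has $|T(X+W_j)\setminus T(X)|>2k$, replace $X$ by $X+W_j$. After $\ell$ replacements, $\dim X\le\xi+\ell k$ by \eqref{equ:XW}, and $|T(X)|\ge2\ell k$.

We claim that $\ell k\le\xi$ at all times. If this holds for $\ell-1$, then after $\ell$ replacements $\dim X\le2\xi+k<K$. Hence $2\ell k\le|T(X)|\le\xi+\ell k$, as claimed. So the process stops, and every space that it examines has dimension less than $K$.

For the final $X$, put $T=T(X)$ and $T_j=T(X+W_j)\setminus T$. Then $|T|<K$ and $|T_j|\le2k$. Moreover, $I_j\setminus T\subset T_j$ by \eqref{equ:XW}.

\paragraph{Recovery.} For each $j$, solve the linear system
$$\sigma\in\F^{T_j},\qquad\ran\Lambda(y_j-H\sigma)\subset X .$$
The restriction of $\sigma_j$ to the complement of $T$ is a solution, because $X$ contains $\widetilde V$ and every $f_i$ with $i\in T$. If $w$ is the difference of two solutions, then \eqref{equ:range} gives $\supp w\subset T\cap T_j=\emptyset$. So we have found all rows of $S_0$ outside $T$.

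Subtracting their contribution leaves $L_0+H_TS_T$, where $H_T$ consists of the columns of $H$ indexed by $T$ and $S_T$ of the corresponding rows of $S_0$. If $T$ is empty we are done. Otherwise the preimage of $\ran(L_0)$ under $H_T$ is $C\cap\F^T$, whose density is at most $\nu_K(C)$. Also $d\nu(R)<1/4$. Theorem~\ref{thm:general} now recovers $S_T$ and $L_0$.
\end{proof}

\begin{corollary}\label{cor:prony}
Let $H$ be a Vandermonde mask and let $S_0$ satisfy \eqref{equ:sparse}. Suppose that any $r$ columns of the rank $r$ matrix $L_0$ are independent, and that no nonzero vector in $\ran(L_0)$ is a combination of at most $4kr$ columns of $H$. If
$$m\ge64kr\quad\text{and}\quad n\ge8dr,$$
then the algorithm of Theorem~\ref{thm:wide} recovers $(S_0,L_0)$.
\end{corollary}
\begin{proof}
We have $\dim(R\cap\F^I)=\max\{0,|I|-n+r\}$, so $\nu(R)=r/n$. Hence $(d+4nk/K)\nu(R)\le dr/n+8kr/m\le1/4$.

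If $|I|\le K$, then $H$ is injective on $\F^I$. Therefore $\dim(C\cap\F^I)\le r$, and this dimension is zero unless $|I|>4kr$. Thus $k\nu_K(C)<1/4$.
\end{proof}

A generic $L_0$ of rank $r$ meets both assumptions on the background. Indeed, the combinations of $4kr$ columns lie in a cone of dimension at most $8kr\le m-r$, which a generic $r$-dimensional subspace meets only at zero. The locations and amplitudes of the spikes are arbitrary subject to \eqref{equ:sparse}, and they may depend on $L_0$.

\section{Conditions on low rank and sparse matrices}
\subsection{Sharpness of the constant}

The following construction refines the block diagonal example in \cite{N14}.

\begin{proposition}\label{pro:sharp}
Let $\F$ have characteristic different from $2$. Let $k,d,r$ be positive integers, let $n=4dr$, and let $H$ have at least $4kr$ columns. In each case below, some $M_0$ has two different decompositions \eqref{equ:model} that both satisfy \eqref{equ:sparse}, $\rank(L_0)=r$, $d\nu(R)=1/4$, and the stated equality.
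\begin{enumerate}
\item[(a)] $H$ is injective, and $k\nu(C)=1/4$.
\item[(b)] $H$ is Vandermonde with $m\ge8kr$, and $k\nu_K(C)=1/4$ for $K=\lceil m/2\rceil$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $J$ be the $k\times d$ all-ones matrix, $u=(1,1,1,1)^T$ and $u'=(1,1,-1,-1)^T$. Let $\Pi$ be the matrix of the permutation $(12)(34)$, so that $uu^T+u'u'^T=2\,\mathrm{Id}_4+2\Pi$. On a fixed set of $4kr$ rows define
\begin{align*}
W&=\mathrm{Id}_r\otimes uu^T\otimes J, & S&=-2\,\mathrm{Id}_r\otimes \mathrm{Id}_4\otimes J,\\
W'&=-\mathrm{Id}_r\otimes u'u'^T\otimes J, & S'&=2\,\mathrm{Id}_r\otimes\Pi\otimes J,
\end{align*}
and let all other rows be zero. Then $W+S=W'+S'$, and $S\ne S'$ both satisfy \eqref{equ:sparse}. We take $HW$ and $HW'$ as the low rank components.

The column spaces of $W$ and $W'$ are each spanned by $r$ vectors with disjoint supports of size $4k$, so they have density $1/(4k)$. Likewise, the row spaces have density $1/(4d)$. The mask is injective on the chosen coordinates, so it preserves ranks and row spaces. This proves (a).

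In case (b), $C=\ran(W)+\ker H$. If $x\in C$ has at most $K$ nonzero entries, then it differs from a vector in $\ran(W)$ by a kernel vector with at most $K+4kr\le m$ nonzero entries. Such a kernel vector is zero. As $4k\le K$, we get $\nu_K(C)=1/(4k)$. The same holds for $W'$.
\end{proof}

In case (b), the left side of the second condition in \eqref{equ:condwide} equals $1/4+4kr/K$, which tends to $1/4$ as $m$ grows. So in neither theorem can $1/4$ be replaced by a larger constant in both conditions. We do not determine the trade-off when one condition holds with room to spare. Nor do we claim that $m$ must be of order $kr$ for generic backgrounds.

\subsection{Comparison with incoherence}
Let $\F=\R$. As in \cite{CW25}, write $\beta(W)=\max_i\|P_We_i\|_2$ and $\beta(U,H)=\max_i\|P_Uh_i\|_2$, where $P_W$ is the orthogonal projection onto $W$ and $U=\ran(L_0)$. For a subspace $W'\subset W$,
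$$\dim W'=\sum_{i\in\supp W'}\|P_{W'}e_i\|_2^2\le|\supp W'|\,\beta(W)^2 ,$$
so $\nu(W)\le\beta(W)^2$. For $H=I$ and a $\mu$-incoherent $L_0$, meaning $\beta(U)^2\le\mu r/m$ and $\beta(R)^2\le\mu r/n$, condition \eqref{equ:cond} therefore holds whenever $k/m$ and $d/n$ are below $1/(4\mu r)$.

More generally, suppose all nonzero singular values of $H$ equal $1$. Then $C$ is the orthogonal sum of $\ker H$ and $H^T(U\cap\ran H)$, and so
$$\nu(C)\le\beta(\ker H)^2+\beta(U,H)^2 .$$
The square blurring mask of \cite{CW25} has $\beta(\ker H)^2=1/m$. For it, \eqref{equ:cond} follows from
$$k\big(\beta(U,H)^2+1/m\big)<1/4,\qquad d\,\beta(R)^2<1/4 .$$
The condition obtained in \cite{CW25} is $\max\{k,d\}\big(\beta(U,H)+\beta(R)+\frac1{2m}\big)<\frac16$, where the coherences are not squared.

\begin{example}\label{exa:fail}
Program \eqref{equ:convex} can fail for every $\gamma>0$ on instances covered by our theorems.

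First let $H$ be a real Vandermonde mask with $m$ fixed nodes and two more nodes $z,z'$. Let one column of $S_0$ be $e_z-e_{z'}$. The vector $h_z-h_{z'}$ is a combination of the $m$ fixed columns, with coefficients that tend to zero as $z'\to z$. So for $z'$ near $z$, the pair $(S_0,L_0)$ is not a minimizer, with or without a left preconditioner. Corollary~\ref{cor:prony} does not depend on $|z-z'|$.

Next let $H$ be the identity of size $n\ge9$, let $L_0=uu^T$ with $u=(\tau,1,\dots,1)^T$ and $\tau>0$, and let $S_0$ be a $2\times2$ block of ones. Both densities equal $1/n$, so \eqref{equ:cond} holds with $k=d=2$. If $(S_0,L_0)$ minimizes \eqref{equ:convex}, then comparison with $(0,M_0)$ gives $\gamma\le1/2$. Comparison with $(M_0,0)$ gives $\gamma\ge\|u\|_2^2/\|u\|_1^2$. These are incompatible for large $\tau$.
\end{example}

\subsection{Random low rank $L$ with a Gaussian $H$}
In the right-side random orthogonal model of \cite{CW25}, the column space $U$ is fixed and $R$ is uniformly distributed. Then $\nu(R)=r/n$ almost surely. If $H$ is Gaussian, then $C$ is the kernel of an $(m-r)\times p$ Gaussian matrix, so $\nu(C)=\max\{0,p-m+r\}/p$ almost surely.

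For $m=n=p$, Theorem~\ref{thm:general} thus applies to every $S_0$ with fewer than $n/(4r)$ nonzero entries per row and column. For $m\ge p+r$, only the rows need to be sparse. For Gaussian masks with $p$ much larger than $m$ we have no useful lifting, and our results do not replace those of \cite{MMG13, CW25}.

\section*{Appendix}
We indicate how the parameters can be sampled with finitely many bits when the mask is finite. The matrix of \eqref{equ:minor} has entries linear in $A$ and $b$, so each use of Proposition~\ref{pro:key} excludes the zeros of one nonzero polynomial of degree at most $2sn$. Each theorem uses the proposition polynomially many times. Theorem~\ref{thm:wide} also excludes the zeros of at most $p^{2k}$ minors of degree at most $2k$.

The product of these polynomials has a degree $\Delta$ whose logarithm is polynomial in the dimensions. By the Schwartz--Zippel lemma~\cite{Sc80}, parameters drawn independently and uniformly from a set of size at least $\Delta/\varepsilon$ fail with probability at most $\varepsilon$. The call to Theorem~\ref{thm:general} inside Theorem~\ref{thm:wide} uses fresh parameters.

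Both algorithms solve linear systems nested to bounded depth, since the loop in Theorem~\ref{thm:wide} only appends generators. For rational input, including the lifting, they therefore have polynomial bit complexity. Over a finite field, one draws the parameters from an extension of polynomial degree. The dimensions $\dim(W\cap\F^I)$ do not change under field extension, so neither do the hypotheses.

\end{document}
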